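# Marginal Stabilization and Phase Change Rate Maximization by a Single Root Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unstable, strictly proper, real rational single-input-single-output system with no imaginary pole, whose gain peaks at only one nonnegative frequency. Hara, Kao, Khong, Iwasaki, and Hori determined when such a system can be marginally stabilized by a stable controller whose norm equals the small-gain bound. We give a short, self-contained proof of their theorem. It rests on one elementary count of root-locus branches, applied twice. For the product of the plant and the controller, the count decides marginal stability. For the quotient of the controller by an all-pass function of order at most one, it solves the phase change rate maximization problem. The same count also yields their conditions for the exact robust instability radius of these systems.

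**Index Terms.** Phase change rate, robust instability, strong stabilization, root locus, all-pass function.

## I. Introduction

The robust instability radius (RIR) of an unstable system $g$ is the infimum of the norms of the stable systems that stabilize it. It measures how much model error an instability can survive, which matters when the instability sustains a desired oscillation [2]. A small-gain argument bounds the RIR below by $1/\|g\|_\infty$. Hara, Iwasaki, and Hori [2] proposed to certify that this bound is exact by finding a first-order all-pass function that marginally stabilizes $g$.

For systems with a single peak frequency, the main theorem of Hara, Kao, Khong, Iwasaki, and Hori [1, Theorem 1] says exactly when marginal stabilization at the small-gain bound is possible. Its proof overcomes two difficulties by separate methods.

*(i) Locating all closed-loop poles:* Placing one pole on the imaginary axis does not show that the others have left the right half plane. This is handled in [1] by an extended Nyquist criterion and a case analysis of crossing numbers.

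*(ii) Ruling out controllers of higher order:* One must bound the phase change rate (PCR) of every stable function that peaks at a given frequency with a given phase. In [1] the function is split into inner and outer factors. The inner factor is treated by comparing complex poles with real poles and by a trigonometric induction. The outer factor is treated by Bode-type integrals.

Together these take eight lemmas and three propositions. The discrete-time version [3] follows the same plan, and the recent extension to complex coefficients [4] reuses the arguments of [1]. We know of no shorter proof in the literature.

The contribution of this paper is to derive (ii) from (i), and to settle (i) by a direct count. Suppose a loop has peak gain one and we lower its gain slightly. Each frequency where the loop equals one and has positive PCR then sends a root into the right half plane. The number of such frequencies therefore cannot exceed the number of unstable open-loop poles. Now suppose a stable $f$ had a larger PCR at its peak than the first-order all-pass function $b$ with the same value there. The loop $f/b$ would have two such frequencies, $\pm\omega_p$, but at most one unstable pole. This contradiction settles (ii).

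The resulting proof of the main theorem uses only continuity of polynomial roots and the implicit function theorem. It consists of Lemma 1 and Sections VI-A and VI-B. We also prove the exact RIR conditions of [1, Theorem 2], so that all three theorems of [1] are covered.

The theorems belong to [1], and the tools are classical. Root-locus arguments appear in the proof of [1, Theorem 2(III)] and in [4, Remark 1], where one excludes a pole-zero cancellation. Lemma 1 is a Rouché theorem with boundary contact, of a kind known in queueing theory [5]. Comparing a bounded function with a Blaschke product by counting zeros is a familiar device in interpolation theory. The PCR bound itself can be recognized as the two-point case of positivity of the boundary Pick matrix (see [6], [7]), and for all-pass functions as the reactance slope inequality of circuit theory. A proof along those lines would import the bound and would still need a separate argument for (i). None of these results is used below.

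Section II gives the definitions and Section III the root count. Sections IV and V state the theorems, numbered as in [1]. Section VI proves them, and Section VII concludes.

**Notation:** OLHP and ORHP stand for the open left and right half planes. $\mathcal{RL}_\infty$ consists of the proper real rational functions with no pole on $j\mathbb R$, and $\mathcal{RH}_\infty$ of those with all poles in the OLHP. On both sets, $\|f\|_\infty:=\sup_{\omega\in\mathbb R}|f(j\omega)|$. Roots and poles are counted with multiplicity, and "imaginary" includes the origin.

## II. Robust Instability Radius: Definitions

For $n\ge1$, let $\mathcal G_n$ be the set of strictly proper $g\in\mathcal{RL}_\infty$ with exactly $n$ poles in the ORHP. The definition in [1] also imposes the parity interlacing property. We do not need it, so our classes contain those of [1].

Write $g=p_g/q_g\in\mathcal G_n$ and $f=p_f/q_f\in\mathcal{RH}_\infty$ in lowest terms, with monic denominators. The *closed-loop poles* of their positive feedback connection are the roots of

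$$
q-p,\qquad\text{where}\quad q:=q_fq_g,\quad p:=p_fp_g. \tag{1}
$$

**Definition 1.** The system $f$ *stabilizes* $g$ if every closed-loop pole is in the OLHP. It *marginally stabilizes* $g$ if no closed-loop pole is in the ORHP, at least one is imaginary, and all imaginary ones are simple.

An unstable pole of $g$ that is cancelled by $f$ remains a root of (1). Such cancellations are thus excluded, as they are in [1] and [4]. The RIR is

$$
\rho_*(g):=\inf\{\|f\|_\infty : f\in\mathcal{RH}_\infty\text{ stabilizes }g\},
$$

with $\inf\emptyset=\infty$.

## III. Open-Loop Count of Unstable Closed-Loop Poles

### A. Phase change rate

Let $L\in\mathcal{RL}_\infty$. Near a frequency where $L(j\omega)\ne0$, let $\theta_L(\omega)$ be a continuous choice of $\angle L(j\omega)$. Its derivative $\theta_L'$ is the PCR. Differentiating $\log L(j\omega)$ gives

$$
\frac{L'(j\omega)}{L(j\omega)}=\theta_L'(\omega)-j\,\frac{d}{d\omega}\ln|L(j\omega)|. \tag{2}
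$$

The PCR is additive over products. It is even in $\omega$, because $L(-j\omega)=\overline{L(j\omega)}$. Define

$$
\nu(L):=\#\{\omega\in\mathbb R : L(j\omega)=1,\ \theta_L'(\omega)>0\}.
$$

A frequency $\omega$ is counted here if and only if $-\omega$ is.

### B. Root count via phase change rate

**Lemma 1.** *Let $p,q$ be real polynomials, not necessarily coprime, where $q$ has no imaginary root and has $n\ge0$ roots in the ORHP. Suppose that $L:=p/q$ satisfies $\|L\|_\infty\le1$, and put $\chi_k:=q-kp$.*

*(a) For $0\le k<1$, $\chi_k$ has exactly $n$ roots in the ORHP.*

*(b) An imaginary root $j\omega$ of $\chi_1$ is simple if and only if $\theta_L'(\omega)\ne0$. In that case, for $k$ near $1$, the only root of $\chi_k$ near $j\omega$ is the simple root*

$$
s(k)=j\omega+\frac{1-k}{\theta_L'(\omega)}+O\big((1-k)^2\big). \tag{3}
$$

*(c) We have $\nu(L)\le n$. If $L$ is strictly proper and all imaginary roots of $\chi_1$ are simple, then $\chi_1$ has exactly $n-\nu(L)$ roots in the ORHP.*

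*Proof.* (a) For $0\le k<1$, the function $1-kL$ vanishes neither on $j\mathbb R$ nor at infinity. So $\chi_k=q(1-kL)$ has constant degree and no imaginary root. By continuity of the roots, it has as many ORHP roots as $\chi_0=q$.

(b) At an imaginary root, $L(j\omega)=1$, so the gain of $L$ is maximal at $\omega$. Then (2) gives $L'(j\omega)=\theta_L'(\omega)$, and hence $\chi_1'(j\omega)=-q(j\omega)\theta_L'(\omega)$. When this is nonzero, the implicit function theorem applied to $L(s)=1/k$ gives (3).

(c) Take $k$ slightly below $1$. By (3), each frequency counted by $\nu(L)$ supplies its own ORHP root of $\chi_k$. Thus $\nu(L)\le n$ by (a).

Under the additional hypotheses, the degree does not drop at $k=1$, so every root of $\chi_k$ is a small perturbation of a root of $\chi_1$. The roots of $\chi_1$ off the axis stay in their half planes. By (3), exactly $\nu(L)$ of those on the axis move into the ORHP. By (a), the total in the ORHP is $n$. ∎

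## IV. Main Results

We say that $g\in\mathcal G_n$ has the *single peak frequency* $\omega_p\ge0$ if

$$
|g(j\omega)|<|g(j\omega_p)|=\|g\|_\infty\qquad\text{for all }\omega\ne\pm\omega_p .
$$

These systems form the class $\mathcal G_n^0$ when $\omega_p=0$, and the class $\mathcal G_n^\#$ when $\omega_p>0$. For such $g$, put

$$
\mu_g:=\begin{cases}0,&\omega_p=0,\\[2pt] |\sin\theta_g(\omega_p)|/\omega_p,&\omega_p>0.\end{cases}
$$

### A. Conditions for marginal stabilization

**Theorem 1.** *Let $g\in\mathcal G_n^0\cup\mathcal G_n^\#$ have peak frequency $\omega_p$. Some $f\in\mathcal{RH}_\infty$ with $\|f\|_\infty=1/\|g\|_\infty$ marginally stabilizes $g$ if and only if one of the following holds:*

*(I) $\omega_p=0$, $n=1$, and $\theta_g'(0)>0$;*

*(II) $\omega_p>0$, $n=2$, and $\theta_g'(\omega_p)>|\sin\theta_g(\omega_p)|/\omega_p$.*

*When such an $f$ exists, it can be chosen to be a constant or a first-order all-pass function.*

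*Proof.* See Section VI-B. ∎

### B. Conditions for exact RIR

**Theorem 2.** *Let $g\in\mathcal G_n^0\cup\mathcal G_n^\#$ have peak frequency $\omega_p$.*

*(I) The equality $\rho_*(g)=1/\|g\|_\infty$ implies $\theta_g'(\omega_p)\ge\mu_g$.*

*(II) If $g\in\mathcal G_1^0\cup\mathcal G_2^\#$ and $\theta_g'(\omega_p)>\mu_g$, then $\rho_*(g)=1/\|g\|_\infty$.*

*(III) If $\omega_p>0$ and $n$ is odd, then $\rho_*(g)>1/\|g\|_\infty$.*

*Proof.* See Section VI-C. ∎

**Remark 1.** The proof of (I) in [1] starts from a stable controller of norm exactly $1/\|g\|_\infty$ that leaves no pole in the ORHP. The RIR is an infimum over controllers of unbounded order, so the existence of such a controller is not immediate. Our proof uses only nearly optimal controllers.

**Example 1.** The system $g(s)=30/(s^2-6s+34)$ lies in $\mathcal G_2^\#$, with $\omega_p=4$ and $g(4j)=(3+4j)/5$. Here $\theta_g'(4)=1/3$ exceeds $\mu_g=1/5$. The all-pass function $b(s)=(8-s)/(8+s)$ satisfies $b(4j)g(4j)=1$. With the controller $kb$, the closed-loop polynomial is

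$$
s^3+2s^2+(30k-14)s+272-240k .
$$

This equals $(s+2)(s^2+16)$ at $k=1$, and has all its roots in the OLHP for $1<k<17/15$.

## V. Maximum Phase Change Rate over Stable Transfer Functions

The threshold $\mu_g$ comes from maximizing $\theta_f'(\omega_p)$ over

$$
\mathcal F_{\omega_p,\theta_p}:=\{f\in\mathcal{RH}_\infty : \|f\|_\infty=1,\ f(j\omega_p)=e^{j\theta_p}\}.
$$

Since $f(0)$ is real, $\mathcal F_{0,\theta_p}$ is empty unless $e^{j\theta_p}=\pm1$.

**Theorem 3.** *Let $\omega_p,\theta_p\in\mathbb R$, with $e^{j\theta_p}=\pm1$ if $\omega_p=0$. Then*

$$
\max_{f\in\mathcal F_{\omega_p,\theta_p}}\theta_f'(\omega_p)=
\begin{cases}0,&\omega_p=0,\\[2pt] -|\sin\theta_p|/|\omega_p|,&\omega_p\ne0.\end{cases} \tag{4}
$$

*The maximum is attained by a constant if $e^{j\theta_p}=\pm1$, and otherwise by a function $\pm(a-s)/(a+s)$ with $a>0$.*

*Proof.* See Section VI-A. ∎

## VI. Proofs of Main Results

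Let $m$ be the number of points in $\{\omega_p,-\omega_p\}$. Thus $m=1$ if $\omega_p=0$, and $m=2$ otherwise.

### A. Proof of Theorem 3

By conjugate symmetry we may assume $\omega_p\ge0$. We first choose $b\in\mathcal F_{\omega_p,\theta_p}$ whose PCR is the right side of (4). If $e^{j\theta_p}=\pm1$, let $b$ be that constant. Otherwise $\omega_p>0$, and the phase $-2\arctan(\omega_p/a)$ of $(a-j\omega_p)/(a+j\omega_p)$ covers $(-\pi,0)$ as $a$ covers $(0,\infty)$. So some $b(s)=\pm(a-s)/(a+s)$ satisfies $b(j\omega_p)=e^{j\theta_p}$, and

$$
\theta_b'(\omega_p)=-\frac{2a}{a^2+\omega_p^2}=-\frac{|\Im\, b(j\omega_p)|}{\omega_p}=-\frac{|\sin\theta_p|}{\omega_p}.
$$

In both cases $|b|=1$ on $j\mathbb R$, and $b$ has at most $m-1$ zeros.

Now take any $f\in\mathcal F_{\omega_p,\theta_p}$ and put $L:=f/b$. Then $\|L\|_\infty=1$, $L(\pm j\omega_p)=1$, and $L$ has at most $m-1$ poles in the ORHP. Lemma 1(c) gives $\nu(L)\le m-1$. If $\theta_f'(\omega_p)>\theta_b'(\omega_p)$, then $\theta_L'(\pm\omega_p)>0$, and so $\nu(L)\ge m$. This is a contradiction. ∎

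### B. Proof of Theorem 1

Replacing $(f,g)$ by $(cf,g/c)$ with $c>0$ changes neither the phases nor the closed-loop poles. So we may assume $\|g\|_\infty=1$.

Let $f\in\mathcal{RH}_\infty$ with $\|f\|_\infty=1$. Lemma 1 applies to the polynomials in (1), and $L=fg$ is strictly proper. Since $|L(j\omega)|<1$ for $\omega\ne\pm\omega_p$, the only possible imaginary closed-loop poles are $\pm j\omega_p$. For the same reason, $\nu(L)=m$ if

$$
f(j\omega_p)g(j\omega_p)=1\quad\text{and}\quad\theta_f'(\omega_p)+\theta_g'(\omega_p)>0, \tag{5}
$$

and $\nu(L)=0$ otherwise.

If $f$ marginally stabilizes $g$, then Lemma 1(c) gives $\nu(L)=n\ge1$. Hence (5) holds and $n=m$. Conversely, suppose that (5) holds and $n=m$. Then $\pm j\omega_p$ are closed-loop poles, they are simple by Lemma 1(b), and there is no ORHP pole by Lemma 1(c). Thus $f$ marginally stabilizes $g$ if and only if $n=m$ and (5) holds.

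The equation in (5) says that $f\in\mathcal F_{\omega_p,-\theta_g(\omega_p)}$. By Theorem 3, the maximum of $\theta_f'(\omega_p)$ on this set is $-\mu_g$. So some $f$ satisfies (5) if and only if $\theta_g'(\omega_p)>\mu_g$, and in that case the maximizer $b$ does. ∎

### C. Proof of Theorem 2

Assume again that $\|g\|_\infty=1$. If $f\in\mathcal{RH}_\infty$ and $\|f\|_\infty<k<1$, then Lemma 1(a) with $L=fg/k$ shows that $f$ leaves $n$ closed-loop poles in the ORHP. Hence $\rho_*(g)\ge1$.

*Statement (II).* Take the marginally stabilizing $b$ of Section VI-B and let $k$ be slightly above $1$. By (3) and (5), the imaginary closed-loop poles move into the OLHP. The other poles remain there. So $kb$ stabilizes $g$, and letting $k\downarrow1$ gives $\rho_*(g)=1$.

*Statement (III).* We use the parity argument of [1], [2]. Let $f$ stabilize $g$. The monic polynomial $q$ in (1) has an odd number of positive roots, so $q(0)<0$. The monic polynomial $q-p$ has all its roots in the OLHP, so $q(0)-p(0)>0$. Dividing by $q(0)$ gives $f(0)g(0)>1$. Hence $\rho_*(g)\ge1/|g(0)|>1$, where $1/0:=\infty$.

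*Statement (I).* We need a version of Theorem 3 off the axis. It is the Schwarz–Pick inequality at two conjugate points, and the Appendix derives it from Lemma 1(a).

**Lemma 2.** *If $h\in\mathcal{RH}_\infty$, $\|h\|_\infty<1$, and $z=\sigma+j\omega$ with $\sigma,\omega>0$, then*

$$
\frac{1-|h(z)|^2}{2\sigma}\ge\frac{|\Im\, h(z)|}{\omega}. \tag{6}
$$

Suppose $\rho_*(g)=1$. Let $\sigma>0$ be smaller than the real part of every ORHP pole of $g$. Choose a stabilizing $f\in\mathcal{RH}_\infty$ with $\|f\|_\infty<1+\sigma^2$, and form $p,q$ as in (1).

As $t$ goes from $0$ to $1$, the largest real part of a root of $q-tp$ moves continuously from above $\sigma$ to below $0$. So for some $t\in(0,1)$ there is a root $z_\sigma=\sigma+j\omega_\sigma$, and by symmetry we may take $\omega_\sigma\ge0$. Since $q(z_\sigma)\ne0$, the function $h_\sigma:=tf/(1+\sigma^2)$ satisfies

$$
\|h_\sigma\|_\infty<1,\qquad h_\sigma(z_\sigma)=\frac{1}{(1+\sigma^2)\,g(z_\sigma)}. \tag{7}
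$$

Now let $\sigma\downarrow0$. The maximum modulus principle gives $|h_\sigma(z_\sigma)|<1$, so $|g(z_\sigma)|>1/(1+\sigma^2)$. As $g$ is strictly proper, the points $z_\sigma$ stay bounded. Each of their limit points $j\omega$ has $\omega\ge0$ and $|g(j\omega)|\ge1$. Therefore $z_\sigma\to j\omega_p$.

Near $j\omega_p$, the derivative of $\ln|g|$ in the real direction is the continuous function $\Re(g'/g)$. By (2), its value at $j\omega_p$ is $\theta_g'(\omega_p)$. Since $\ln|g(j\omega_\sigma)|\le0$, the mean value theorem on the segment from $j\omega_\sigma$ to $z_\sigma$ gives

$$
\ln|g(z_\sigma)|\le\sigma\,\theta_g'(\omega_p)+o(\sigma).
$$

Using (7) and the inequality $1-x^2\le-2\ln x$ for $x>0$, we obtain

$$
0<\frac{1-|h_\sigma(z_\sigma)|^2}{2\sigma}\le\frac{\ln(1+\sigma^2)+\ln|g(z_\sigma)|}{\sigma}\le\theta_g'(\omega_p)+o(1). \tag{8}
$$

If $\omega_p=0$, this already gives $\theta_g'(0)\ge0=\mu_g$. If $\omega_p>0$, Lemma 2 bounds the first fraction in (8) below by $|\Im\, h_\sigma(z_\sigma)|/\omega_\sigma$. By (7), this bound tends to $\mu_g$. Hence $\theta_g'(\omega_p)\ge\mu_g$. ∎

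## VII. Conclusion

We have derived the three theorems of [1] from one root count. For systems with a single peak frequency, the count fixes the number of unstable poles that can be marginally stabilized at the small-gain bound. It also explains why controllers of higher order cannot improve the PCR. Dividing a better controller by the optimal all-pass function would give a loop that, at gains below one, has more unstable closed-loop poles than unstable open-loop poles.

## Appendix

### Proof of Lemma 2

We may assume $h(z)\ne0$. Let $\mathcal B$ consist of the constants $\pm1$ and the functions $\pm(a-s)/(a+s)$ with $a>0$. We have

$$
1-\left|\frac{a-z}{a+z}\right|^2=\frac{4a\sigma}{|a+z|^2},\qquad
\Im\,\frac{a-z}{a+z}=-\frac{2a\omega}{|a+z|^2}.
$$

So every $b\in\mathcal B$ satisfies (6) with equality. Also, as $a$ goes from $0$ to $\infty$, the point $(a-z)/(a+z)$ travels from $-1$ to $1$ through the open lower half plane. Hence the values $b(z)$, $b\in\mathcal B$, take every argument, and we can choose $b\in\mathcal B$ and $\tau>0$ with $b(z)=\tau h(z)$.

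Suppose $\tau\le1$. Choose $k$ with $\|h\|_\infty<k<1$ and put $L:=\tau h/(kb)$. Then $\|L\|_\infty\le1$, and $L$ has at most one ORHP pole. But $kL=1$ at the two distinct ORHP points $z$ and $\bar z$, which contradicts Lemma 1(a).

Thus $\tau>1$, so $|h(z)|\le|b(z)|$ and $|\Im\, h(z)|\le|\Im\, b(z)|$. Inequality (6) for $h$ now follows from the equality for $b$. ∎

## References

[1] S. Hara, C.-Y. Kao, S. Z. Khong, T. Iwasaki, and Y. Hori, "Exact instability margin analysis and minimum-norm strong stabilization: Phase change rate maximization," *IEEE Trans. Autom. Control*, vol. 69, pp. 2084–2099, 2024; arXiv:2202.09500.

[2] S. Hara, T. Iwasaki, and Y. Hori, "Instability margin analysis for parametrized LTI systems with application to repressilator," *Automatica*, vol. 136, 2022.

[3] C.-Y. Kao, S. Z. Khong, S. Hara, and Y.-J. Lin, "Exact instability radius of discrete-time LTI systems," arXiv:2407.02802, 2024.

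[4] S. Hara, Y. Hori, T. Iwasaki, C.-Y. Kao, and S. Z. Khong, "Exact robust instability analysis for networked dynamical systems with biological application," arXiv:2608.18553, 2026.

[5] V. Klimenok, "On the modification of Rouche's theorem for the queueing theory problems," *Queueing Systems*, vol. 38, pp. 431–434, 2001.

[6] J. Agler and N. J. Young, "Boundary Nevanlinna–Pick interpolation via reduction and augmentation," arXiv:0905.4759, 2009.

[7] V. Bolotnikov, "Boundary interpolation by finite Blaschke products," arXiv:1609.09843, 2016.
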